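# The exact sparsity of maximum-volume basis vectors for highly mixed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-volume-constrained nonnegative matrix factorization (MAV-NMF) is designed for highly mixed data. It identifies $K$ basis vectors under the sufficiently scattered condition, which requires $K(K-1)$ zeros in the basis matrix. We ask how many zeros identification itself requires when the observations concentrate around one mixture. We show that the minimum is exactly
$$K(K-1)-\max_{d\in\mathbb N}\,d\left(K-\tfrac{d(d+1)}2\right)=K^2-(2K/3)^{3/2}+O(K),$$
except for $K=2,3,6$, where one more zero is needed. The lower bound uses nilpotent changes of basis. The matching examples come from a quadratic inequality for families of polynomials. For arbitrary data, we also prove a square-root trade-off between the zeros of the two factors.

## 1 Introduction

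In the noiseless setting, nonnegative matrix factorization (NMF) writes a matrix $X\in\mathbb R_+^{I\times J}$ of rank $K\ge2$ as $X=MH$. Here $M\in\mathbb R_+^{I\times K}$ is the basis matrix and $H\in\mathbb R_+^{K\times J}$ is the coefficient matrix. There are usually many such factorizations. Minimizing the volume of $M$ selects the true one when $H$ satisfies the sufficiently scattered condition (SSC) [3, 4, 5]. This condition fails for highly mixed data.

For such data, Qi, Chen and van der Heijden [1, 2] proposed maximum-volume-constrained NMF (MAV-NMF):
$$\max\ \det(M^TM)\quad\text{subject to}\quad X=MH,\quad M\ge0,\quad H\ge0,\quad H^T\mathbf 1=\mathbf 1.\tag{1}$$
It differs from the similarly named model of [12], which maximizes the volume of $H$. Theorem 1 of [1] says that (1) recovers $M$ up to permutation if $M^T$ satisfies the SSC. The SSC requires $K-1$ zeros in each column of $M$, and [1] infers that MAV-NMF favors sparse bases. However, the SSC is only sufficient, so it does not tell us how dense an identifiable basis can be.

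In this paper, we answer that question for highly mixed data and every $K$. A parameter count suggests a wrong answer. A change of basis has $K(K-1)$ parameters. When the observations concentrate at one point, fewer than $K$ constraints on the coefficients remain active, so one expects at least $K^2-2K$ zeros in $M$. In fact, the curvature of the determinant can replace about $(2K/3)^{3/2}$ zeros, and it can replace no more.

The closest earlier results concern NMF without a volume criterion. Laurberg et al. [6] gave a necessary condition for uniqueness in terms of zero patterns. Krone and Kubjas [7, Theorem 3.4] showed that an infinitesimally rigid factorization has at least $K^2-K+1$ zeros in its two factors together. Both settings require a zero in every row of $H$, and the count in [7] assumes rigidity at first order. Our bound needs neither assumption. Geometrically, NMF concerns simplices nested between two polytopes [8]. The contacts of a smallest enclosing simplex were studied in [9, 10, 11], whereas our problem concerns the largest inscribed simplex that contains a prescribed point.

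Section 2 states the sparsity theorem. Section 3 constructs the densest identifiable bases, Section 4 gives numerical values, and Section 5 concludes. The remaining proofs are in the supplementary sections.

## 2 Sparsity theorem for maximum-volume-constrained NMF

We write $z(A)$ for the number of zero entries of $A$, $I_K$ for the identity matrix, and $e_k$ for its $k$th column. Throughout, $M$ is nonnegative and has rank $K$. We model highly mixed data by letting all coefficient vectors approach a common probability vector $h$.

**Definition 1.** A matrix $H$ is *$\varepsilon$-mixed around $h$* if it is column-stochastic, has rank $K$, and has all its columns within distance $\varepsilon$ of $h$. The matrix $M$ is *identified at $h$* if for every $\rho>0$ there is an $\varepsilon>0$ with the following property. Whenever $H$ is $\varepsilon$-mixed around $h$, problem (1) for $X=MH$ has a solution, and every optimal basis matrix is within distance $\rho$ of a column permutation of $M$.

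By [1], the SSC implies identification at every $h$. Definition 1 asks for much less, namely approximate recovery near a single $h$. Put
$$\varphi(d)=d\left(K-\frac{d(d+1)}2\right),\qquad \Delta(K)=\max_{d\in\mathbb N}\varphi(d),$$
and
$$z^*(K)=\begin{cases}K(K-1)-\Delta(K)+1,&K\in\{2,3,6\},\\ K(K-1)-\Delta(K),&\text{otherwise.}\end{cases}$$
The maximum is attained at $d=\sqrt{2K/3}+O(1)$, so $\Delta(K)=(2K/3)^{3/2}+O(K)$.

**Theorem 1.** *Let $K\ge2$.*

*(a) If $M$ is identified at some $h$, then $z(M)\ge z^*(K)$. If moreover $h>0$, then every column of $M$ has at least $K-1$ zeros.*

*(b) There are $M$ and $h$ such that $Mh>0$, $M$ is identified at $h$, and $z(M)=z^*(K)$.*

To prove the theorem, we express (1) through a transformation matrix. For a column-stochastic $H$ of any rank, consider
$$\mathcal P(M,H):\qquad\max\ |\det S|\quad\text{subject to}\quad\mathbf 1^TS=\mathbf 1^T,\quad MS\ge0,\quad S^{-1}H\ge0,$$
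where $S$ ranges over invertible $K\times K$ matrices. If $H$ has rank $K$, the feasible pairs of (1) for $X=MH$ are exactly the pairs $(MS,S^{-1}H)$ with $S$ feasible. Their objective value is $\det(S)^2\det(M^TM)$. In that case $\mathcal P(M,H)$ is therefore MAV-NMF.

If $H$ is the single column $h$, the problem asks for the largest simplex that contains $h$ and lies in
$$Q=\{s:\mathbf 1^Ts=1,\ Ms\ge0\}.$$
This is the highly mixed limit of MAV-NMF, in the following sense.

**Lemma 1.** *(a) If $M$ is identified at $h$, then $I_K$ is a strict local maximizer of $\mathcal P(M,h)$.*

*(b) Let $Q$ be bounded and $Mh>0$. Let $H_n$ be $\varepsilon_n$-mixed around $h$, with $\varepsilon_n\to0$. Then each $\mathcal P(M,H_n)$ has a solution, and every accumulation point of a sequence of such solutions solves $\mathcal P(M,h)$. In particular, $M$ is identified at $h$ if only permutation matrices solve $\mathcal P(M,h)$.*

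**Proposition 1.** *If $I_K$ is a strict local maximizer of $\mathcal P(M,h)$, then $z(M)\ge z^*(K)$. If moreover $h>0$, then every column of $M$ has at least $K-1$ zeros.*

These results also describe what MAV-NMF returns when the true basis is too dense to be identified.

**Corollary 1.** *In the setting of Lemma 1(b), assume that $\mathcal P(M,h)$ has finitely many solutions. Then every accumulation point of the bases estimated by MAV-NMF from $MH_n$ has at least $z^*(K)$ zeros, even if $M$ has none.*

Indeed, such a point equals $MS$ for an isolated solution $S$. Then $I_K$ is a strict local maximizer of $\mathcal P(MS,S^{-1}h)$, and Proposition 1 applies.

Without any mixing assumption, the same method gives the following trade-off.

**Theorem 2.** *If $X$ has rank $K$ and $(M,H)$ is the only solution of (1) up to permutation, then*
$$\sqrt{z(M)}+\sqrt{z(H)}\ \ge\ \sqrt{K(K-1)}.$$
*For every $d\ge1$, $r=d(d+1)/2$ and $K\ge r+2d+1$, there is such a pair with $z(H)=r$ and $z(M)=K(K-1)-d(K-r)$.*

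Thus $K(K-1)-z(M)\le2K\sqrt{z(H)}$. The examples reach $(\sqrt2-o(1))K\sqrt{z(H)}$ when $r\to\infty$ and $r=o(K)$.

## 3 A construction of the densest identifiable bases

We let each basis vector slide inside a face of $Q$, and arrange that every feasible joint motion loses volume. The first lemma reduces this task to the positivity of a quadratic form.

**Lemma 2.** *Let $h$ be a probability vector with at least two positive entries, and let $Z=\{l:h_l=0\}$. For $k=1,\dots,K$, let $U_k$ be a subspace of $\{u\in\mathbb R^K:u_k=0,\ \mathbf 1^Tu=0\}$. Assume that $\operatorname{tr}(E^2)>0$ for every nonzero matrix $E$ such that*
$$Ee_k\in U_k\ \text{ for all }k,\qquad(Eh)_l=0\ \text{ for all }l\in Z.\tag{2}$$
*Then there is an $M$ with $Mh>0$ and exactly $K-1-\dim U_k$ zeros in column $k$, for every $k$, such that only permutation matrices solve $\mathcal P(M,h)$ and $M$ is identified at $h$.*

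The form $\operatorname{tr}(E^2)$ vanishes on each $U_k$, and it couples two columns $s,t$ only through the product $E_{st}E_{ts}$. We nevertheless need it to become definite after imposing few linear constraints. Polynomials achieve this with a number of constraints that does not depend on the number of columns.

Let $f>d\ge1$ and fix real nodes $x_1<\dots<x_f$. For $\xi=(\xi_1,\dots,\xi_f)$ with $\xi_s\in\mathbb R^d$, define
$$p_s(y)=\sum_{i=0}^{d-1}\xi_{si}(y-x_s)^i,\qquad m_{ij}(\xi)=\sum_{s=1}^fx_s^j\,\xi_{si}\quad(0\le j\le i<d).$$
The functionals $m_{ij}$ are linearly independent, by the Vandermonde determinant. Their span $\Lambda$ therefore has dimension $d(d+1)/2$.

**Lemma 3.** *If $\xi\ne0$ and all $m_{ij}(\xi)$ vanish, then*
$$\sum_{s<t}(x_t-x_s)\,p_s(x_t)\,p_t(x_s)<0.$$

For $d=1$, this is the classical conditional negative definiteness of $|x-y|$; see [13]. The next lemma splits the factor $|x_s-x_t|$ between two matrix entries, in a way that allows zero column sums.

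**Lemma 4.** *Let $f\ge2d+1$, or let $(d,f)=(2,4)$. Then there are nodes $x_1<\dots<x_f$, a number $\theta\ne0$, and real weights $g_{st}$ $(s\ne t)$ such that $g_{st}g_{ts}=-\theta^2|x_s-x_t|$ and*
$$\ell(\xi)=\sum_s\sum_{t\ne s}g_{st}\,p_s(x_t)$$
*is a nonzero element of $\Lambda$.*

**Proposition 2.** *Let $(d,f)$ be as in Lemma 4, and put $r=d(d+1)/2$ and $K=f+r$. Let $h$ be uniform on the first $f$ components. Then there is an $M$, identified at $h$, with $Mh>0$ and $z(M)=K(K-1)-df$. Only permutation matrices solve $\mathcal P(M,h)$.*

*Proof.* Let $Z=\{f+1,\dots,K\}$. Since $\ell\ne0$, the space $\Lambda$ has a basis $(\ell_l)_{l\in Z}$ whose sum is $-\ell$. Write $\ell_l(\xi)=\sum_s\ell_{ls}(\xi_s)$. For $s\le f$, define a vector $u_s(\xi_s)\in\mathbb R^K$ by
$$u_s(\xi_s)_t=\begin{cases}g_{st}\,p_s(x_t),&t\le f,\ t\ne s,\\0,&t=s,\\\ell_{ts}(\xi_s),&t\in Z.\end{cases}$$
Its entries sum to zero, because $\ell+\sum_l\ell_l=0$. The linear map $u_s$ is injective, because the weights are nonzero and $p_s$ is determined by its values at $f-1\ge d$ nodes. Let $U_s$ be the image of $u_s$, and let $U_l=\{0\}$ for $l\in Z$.

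A nonzero matrix $E$ satisfying (2) corresponds to some $\xi\ne0$ with $\ell_l(\xi)=f\,(Eh)_l=0$ for all $l\in Z$. Hence all $m_{ij}(\xi)$ vanish. The columns of $E$ indexed by $Z$ are zero, so Lemma 3 gives
$$\operatorname{tr}(E^2)=-2\theta^2\sum_{s<t}(x_t-x_s)\,p_s(x_t)\,p_t(x_s)>0.$$
Lemma 2 now gives the result. ∎

## 4 Numerical values

Table 1 compares Theorem 1 with the number of zeros that the SSC forces. The value $K=49$ is the dimensionality used for face images in [1].

*Table 1: Zeros in an identifiable basis matrix.*

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 49 |
|---|---|---|---|---|---|---|---|---|---|---|
| $K(K-1)$ | 2 | 6 | 12 | 20 | 30 | 42 | 56 | 72 | 90 | 2352 |
| $z^*(K)$ | 2 | 5 | 9 | 16 | 25 | 34 | 46 | 60 | 76 | 2182 |

For $K\ge3$, the extremal bases violate the SSC under every positive rescaling of their rows and columns. For $K=49$, the construction has $d=5$, with 34 components in equal proportions and 15 trace components. Each of the 34 main basis vectors has 43 zeros instead of 48. Recovery in the sense of Definition 1 then covers strictly positive coefficient matrices whose entries are all at most about $1/34$. For large $K$, the trace components make up about one third of all components.

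## 5 Conclusion

We have determined the least number of zeros in a basis that MAV-NMF identifies from data concentrated around one mixture. The number is $(1-o(1))K^2$, so the sparsity observed in [1] is necessary for identification in this regime, whether or not the SSC holds. Trace components permit a saving of $(2K/3)^{3/2}+O(K)$ zeros. All results concern the noiseless model (1). For arbitrary data, we have not determined the best constant $c$ in $K(K-1)-z(M)\le cK\sqrt{z(H)}$. Theorem 2 places it between $\sqrt2$ and $2$.

## References

[1] Q. Qi, Z. Chen, and P. G. M. van der Heijden. Identification of NMF by choosing maximum-volume basis vectors. arXiv:2603.24227, 2026.

[2] Q. Qi, Z. Chen, and P. G. M. van der Heijden. Unmixing highly mixed grain size distribution data via maximum volume constrained end member analysis. arXiv:2601.00154, 2026.

[3] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. *IEEE Trans. Signal Process.*, 63(9), 2015.

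[4] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. *IEEE Trans. Geosci. Remote Sens.*, 53(10), 2015.

[5] K. Huang, N. D. Sidiropoulos, and A. Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.*, 62(1), 2014.

[6] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen. Theorems on positive data: On the uniqueness of NMF. *Comput. Intell. Neurosci.*, 2008.

[7] R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 42(1), 2021. arXiv:1902.02868.

[8] D. Mond, J. Smith, and D. van Straten. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proc. R. Soc. Lond. A*, 459, 2003.

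[9] V. Klee. Facet-centroids and volume minimization. *Studia Sci. Math. Hungar.*, 21, 1986.

[10] G. Vegter and C. Yap. Minimal circumscribing simplices. *Proc. Canadian Conference on Computational Geometry*, 1991.

[11] Y. Zhou and S. Suri. Algorithms for a minimum volume enclosing simplex in three dimensions. *SIAM J. Comput.*, 31(5), 2002.

[12] O. Vu Thanh and N. Gillis. Maximum-volume nonnegative matrix factorization. arXiv:2602.04795, 2026.

[13] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44, 1938.

[14] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 104, 1997.

## Supplementary A: Proof of Lemma 1

**Step 1: Part (a).** Let $W=\frac12(I_K+\mathbf 1\mathbf 1^T/K)$. This matrix is positive, column-stochastic and invertible. For $0<\varepsilon<1$, the matrix
$$H_\varepsilon=[\,h,\ (1-\varepsilon)h\mathbf 1^T+\varepsilon W\,]$$
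has rank $K$, and its columns tend to $h$ as $\varepsilon\to0$. Choose a neighborhood $\mathcal N$ of $I_K$ that contains no other permutation matrix and on which $S^{-1}W>0$. Inside $\mathcal N$, the problems $\mathcal P(M,h)$ and $\mathcal P(M,H_\varepsilon)$ have the same feasible points.

By identification, after permuting columns there are solutions $S_\varepsilon$ of $\mathcal P(M,H_\varepsilon)$ with $S_\varepsilon\to I_K$. Every feasible $S\in\mathcal N$ satisfies $|\det S|\le|\det S_\varepsilon|$, and hence $|\det S|\le1$. In particular, $|\det S_\varepsilon|=1$ for small $\varepsilon$. A feasible $S\in\mathcal N$ with $|\det S|=1$ therefore solves $\mathcal P(M,H_\varepsilon)$ for all small $\varepsilon$. By identification it is a permutation matrix, so $S=I_K$.

**Step 2: Part (b).** The feasible matrices with $|\det S|\ge1$ form a compact set that contains $I_K$, so solutions exist. An accumulation point $S_*$ of solutions has $|\det S_*|\ge1$ and is feasible for $\mathcal P(M,h)$.

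Let $S$ be any feasible point of $\mathcal P(M,h)$. Since $Mh>0$, there is a $\beta>0$ with $y=h+\beta(h-S\mathbf 1/K)\in Q$. For small $t>0$, the matrix $S_t=(1-t)S+ty\mathbf 1^T$ is invertible, has its columns in $Q$, and satisfies
$$S_t^{-1}h=(1-\tau)S^{-1}h+\tau\mathbf 1/K>0,\qquad\tau=\frac{t\beta}{1-t}.$$
Thus $S_t$ is feasible for $\mathcal P(M,H_n)$ for all large $n$, and $|\det S_*|\ge|\det S_t|$. Letting $t\to0$ shows that $S_*$ is optimal. The last assertion of the lemma follows by compactness. ∎

## Supplementary B: Proof of Proposition 1

**Step 1: Nilpotent directions.** In this step, $H$ is any column-stochastic matrix such that $I_K$ is a strict local maximizer of $\mathcal P(M,H)$. Call a $K\times K$ matrix $E$ *admissible* if:

- $E^2H=0$;
- $ME$ vanishes wherever $M$ does;
- $EH$ vanishes wherever $H$ does.

We show that *every admissible nilpotent matrix is zero*. For admissible $E$, put
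$$\sigma=E^T\mathbf 1,\qquad D_t=I_K+t\operatorname{diag}(\sigma),\qquad S_t=(I_K+tE)D_t^{-1}.$$
Then $\mathbf 1^TS_t=\mathbf 1^T$, $MS_t=(M+tME)D_t^{-1}$ and $S_t^{-1}H=D_t(H-tEH)$. Hence $S_t$ is feasible for all small $t$ of either sign. If $E$ is also nilpotent, then
$$\det S_t\,\det S_{-t}=\prod_k(1-t^2\sigma_k^2)^{-1}\ge1.$$
Strict local maximality forces $S_t=I_K$ or $S_{-t}=I_K$ for small $t>0$. So $E$ is diagonal as well as nilpotent, and $E=0$.

From now on $H=h$. Let $F$ be the support of $h$, and put $f=|F|$ and $r=K-f$. Define
$$\delta_k=K-1-z(Me_k),\qquad D=\sum_k\delta_k=K(K-1)-z(M).$$

**Step 2: Columns outside $F$.** Let $k\notin F$. The matrices $E=ue_k^T$ with $u_k=0$ form a space of dimension $K-1$, and they satisfy $E^2=0$ and $Eh=0$. Admissibility imposes $z(Me_k)$ linear equations on this space. By Step 1, $\delta_k\le0$.

**Step 3: Columns inside $F$.** We claim that every nonempty $B\subseteq F$, with $n=|B|$, satisfies
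$$\sum_{k\in B}\delta_k\le r+\binom n2.\tag{3}$$
Consider the $nK$-dimensional space of matrices $E$ whose columns outside $B$ vanish. Fix a basis of $\mathbb R^B$ whose first vector is $h_B$. Impose the following homogeneous linear conditions:

- $ME$ vanishes wherever $M$ does, which is $\sum_{k\in B}(K-1-\delta_k)$ equations;
- $(Eh)_l=0$ for $l\notin F$, which is $r$ equations;
- the principal block $E_{BB}$ is strictly upper triangular in the fixed basis, which is $n(n+1)/2$ equations.

Any solution $E$ is nilpotent, since its eigenvalues are those of $E_{BB}$ together with zeros. Also $(Eh)_B=E_{BB}h_B=0$, and so $E^2h=0$. Thus $E$ is admissible, and $E=0$ by Step 1. There must therefore be at least $nK$ equations, which is (3).

If $h>0$, then $r=0$, and (3) with $n=1$ gives $\delta_k\le0$ for all $k$. This proves the second assertion of the proposition.

**Step 4: Summation.** Label $F$ so that $\delta_1\ge\dots\ge\delta_f$. If $\delta_1\le0$, then $D\le0$. Otherwise, let $n\le f$ be the largest index with $\delta_n\ge n$. Then $\delta_k\le n$ for $n<k\le f$. Inequality (3) for $B=\{1,\dots,n\}$ gives $n^2\le r+\binom n2$, that is, $r\ge n(n+1)/2$. By Step 2 and (3),
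$$D\le r+\binom n2+n(K-r-n)=\varphi(n)-(n-1)\left(r-\frac{n(n+1)}2\right)\le\Delta(K).\tag{4}$$
This proves the proposition for $K\notin\{2,3,6\}$.

**Step 5: Inequality (3) is strict for $B=F$.** Suppose that equality holds.

If $f=1$, then $h=e_k$ for some $k$, and column $k$ of $M$ is positive. For $l\ne k$ and small $t>0$, the matrix $I_K+t(e_k-e_l)e_k^T$ is feasible and has determinant $1+t$. This contradicts local maximality.

Let $f\ge2$, and consider matrices $E$ whose columns outside $F$ vanish. Let the columns of $V$ be an orthonormal basis of $h_F^\perp\subset\mathbb R^F$, and put $\bar E=V^TE_{FF}V$. Require that $ME$ vanishes wherever $M$ does, that $Eh=0$, and that the symmetric part of $\bar E$ is a multiple of the identity. The number of equations is
$$\sum_{k\in F}(K-1-\delta_k)+K+\binom f2-1=fK-1.$$
So there is a nonzero solution $E$, and it is admissible.

Write $\bar E=\lambda I_{f-1}+\Omega$ with $\Omega$ skew-symmetric. Since $E_{FF}h_F=0$, the matrices $E$ and $\bar E$ have the same nonzero eigenvalues, counted with multiplicity. The feasible curve of Step 1 therefore satisfies
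$$\log\det S_t=t\big((f-1)\lambda-\mathbf 1^T\sigma\big)-\frac{t^2}2\big((f-1)\lambda^2-\|\Omega\|_F^2-\|\sigma\|^2\big)+O(t^3).$$
Local maximality gives
$$(f-1)\lambda=\mathbf 1^T\sigma,\qquad(\mathbf 1^T\sigma)^2\ge(f-1)\big(\|\Omega\|_F^2+\|\sigma\|^2\big).$$
The vector $\sigma$ is supported on $F$, and $\sigma^Th=\mathbf 1^TEh=0$. If $\sigma\ne0$, it has entries of both signs, at most $f-1$ of each. The Cauchy–Schwarz inequality then gives $(\mathbf 1^T\sigma)^2<(f-1)\|\sigma\|^2$, a contradiction. Hence $\sigma=0$, $\lambda=0$ and $\Omega=0$. So $E$ is nilpotent, contrary to Step 1.

**Step 6: The exceptional dimensions.** If $r=0$, then $D\le0$, so assume $r\ge1$. For $K=2$, Steps 2 and 5 give $D\le0=\Delta(2)-1$. For $K=3$, they give $D\le1=\Delta(3)-1$, both for $f=1$ and for $f=2$. For $K=6$, the value $D=\Delta(6)=6$ in (4) forces $n=2$ and $r=f=3$. Steps 2 and 5 then give $D\le5$, a contradiction. ∎

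## Supplementary C: Proofs of Lemmas 2–4

### C.1 Proof of Lemma 2

**Step 1: The basis matrix.** The space $N_k=\{a\in\mathbb R^K:a_k=0,\ a\perp U_k\}$ has dimension $n_k=K-1-\dim U_k$ and contains $\mathbf 1-e_k$. Choose a basis $a_{k1},\dots,a_{kn_k}$ of $N_k$ whose mean is $\mathbf 1-e_k$ and whose entries are positive outside position $k$. For example, take the vertices of a small simplex centered at $\mathbf 1-e_k$ in an affine hyperplane of $N_k$ that misses the origin.

Let $\mathbf 1_Z$ be the indicator vector of $Z$. For $\mu,\eta>0$, let $M$ have the rows
$$(a_{ki}+\mu h_k\mathbf 1_Z)^T\quad(k\le K,\ i\le n_k),\qquad(e_k+\eta\mathbf 1)^T\quad(k\le K).$$
Since $h_k=0$ for $k\in Z$, each row of the first kind has exactly one zero, in position $k$. So $M$ has the stated numbers of zeros. Also $Mh>0$, because $h$ has at least two positive entries. The rows of the second kind have rank $K$. They force $s\ge-\eta\mathbf 1$ on $Q$, so $Q$ is bounded.

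**Step 2: Local optimality.** Write $S=I_K+E$ with $\mathbf 1^TE=0$. If $S$ is feasible for $\mathcal P(M,h)$, then
$$c_{ki}(E)=(a_{ki}+\mu h_k\mathbf 1_Z)^TEe_k\ge0,\qquad c_l(E)=\big((I_K+E)^{-1}h\big)_l\ge0\quad(l\in Z).\tag{5}$$
Consider
$$\mathcal L(E)=\log\det(I_K+E)+\sum_{k,i}\frac{c_{ki}(E)}{n_k}+\mu\sum_{l\in Z}c_l(E).$$
The middle sum equals $-\operatorname{tr}E+\mu\mathbf 1_Z^TEh$. Hence the linear terms cancel, and
$$\mathcal L(E)=q_\mu(E)+O(\|E\|^3),\qquad q_\mu(E)=-\tfrac12\operatorname{tr}(E^2)+\mu\mathbf 1_Z^TE^2h.$$

Let $\mathcal V_\mu$ be the space of matrices with $\mathbf 1^TE=0$, all $c_{ki}(E)=0$, and $(Eh)_Z=0$. Since $N_k^\perp=U_k\oplus\mathbb Re_k$, the space $\mathcal V_0$ is exactly the space (2). So $q_0$ is negative definite on $\mathcal V_0$. It follows that $q_\mu$ is negative definite on $\mathcal V_\mu$ for all small $\mu>0$. Otherwise, unit matrices $E_\mu\in\mathcal V_\mu$ with $q_\mu(E_\mu)\ge0$ would accumulate, as $\mu\to0$, at a unit matrix in $\mathcal V_0$ with $q_0\ge0$. Fix such a $\mu>0$.

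Suppose that nonzero matrices $E_n\to0$ satisfy $\mathbf 1^TE_n=0$, (5), and $\det(I_K+E_n)\ge1$. All terms of $\mathcal L(E_n)$ are nonnegative, so each of them is $O(\|E_n\|^2)$. An accumulation point of $E_n/\|E_n\|$ then lies in $\mathcal V_\mu$ and has $q_\mu\ge0$, which is impossible.

Thus $I_K$ has a neighborhood $\mathcal N$ in which it is the only feasible matrix with $|\det S|\ge1$. We used only the constraints (5) and the column sums, so $\mathcal N$ does not depend on $\eta$.

**Step 3: Global optimality.** We now use the positive rows to exclude distant solutions, as Krone and Kubjas do for rigid factorizations [7, Corollary 4.7]. By Hadamard's inequality, a column-stochastic matrix with $|\det S|\ge1$ is a permutation matrix. Every feasible $S$ has unit column sums and entries at least $-\eta$. By compactness, for small $\eta$, every feasible $S$ with $|\det S|\ge1$ lies in $\mathcal N$ after a column permutation. Column permutations preserve feasibility, so $S$ is a permutation matrix by Step 2. Finally, Lemma 1(b) shows that $M$ is identified at $h$. ∎

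### C.2 Proof of Lemma 3

**Step 1: An integral formula.** For $0\le i,j<d$, put
$$G_{ij}=\frac{(i+j+1)!}{i!\,j!}=\int_0^\infty\frac{y^i}{i!}\,\frac{y^j}{j!}\,ye^{-y}\,dy.$$
The matrix $G$ is a Gram matrix of independent functions, so it is positive definite. For $s<t$, the beta integral gives
$$G_{ij}\int_{x_s}^{x_t}(y-x_s)^i(y-x_t)^j\,dy=(x_t-x_s)\,(x_t-x_s)^i\,(x_s-x_t)^j.$$
Define vectors $L(y),R(y)\in\mathbb R^d$ by
$$L_i(y)=\sum_{s:\,x_s<y}\xi_{si}(y-x_s)^i,\qquad R_i(y)=\sum_{s:\,x_s>y}\xi_{si}(y-x_s)^i.$$
Multiply the beta identity by $\xi_{si}\xi_{tj}$, and sum over $i$, $j$ and $s<t$. This yields
$$\sum_{s<t}(x_t-x_s)\,p_s(x_t)\,p_t(x_s)=\int_{x_1}^{x_f}L(y)^TG\,R(y)\,dy.$$

**Step 2: The sign.** Away from the nodes, $L_i(y)+R_i(y)$ is a linear combination of $m_{i0}(\xi),\dots,m_{ii}(\xi)$. Hence $R=-L$, and the integral equals $-\int L^TGL\le0$.

If the integral is zero, then $L$ vanishes on every interval $(x_s,x_{s+1})$. Taking these intervals from left to right gives $\xi_1=\dots=\xi_{f-1}=0$. The equations $m_{i0}(\xi)=0$ then give $\xi_f=0$, contrary to $\xi\ne0$. ∎

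### C.3 Proof of Lemma 4

**Step 1: The case $f\ge2d+1$.** Take $x_s=s$, and let $T(s)$ be the set of the $d$ cyclic successors of $s$ in $\{1,\dots,f\}$. Since $f\ge2d+1$, the relation $t\in T(s)$ implies $s\notin T(t)$. Regard the $fd$ weights $g_{st}$ with $t\in T(s)$ as nonzero unknowns, and define the other weights as follows:

- if $t\in T(s)$, put $g_{ts}=-\theta^2|s-t|/g_{st}$;
- for each remaining pair $s<t$, put $g_{st}=\theta(t-s)$ and $g_{ts}=-\theta$.

All products $g_{st}g_{ts}$ are then as required. We solve the $fd$ equations
$$\sum_{t\ne s}g_{st}(t-s)^i=\begin{cases}0,&0\le i<d-1,\\1,&i=d-1,\end{cases}\qquad s=1,\dots,f.$$
At $\theta=0$, they split into $f$ invertible Vandermonde systems. The solution consists of the divided-difference weights
$$g_{st}=\prod_{t'\in T(s)\setminus\{t\}}(t-t')^{-1}\ne0.$$
The implicit function theorem therefore gives a solution for small $\theta\ne0$. For this solution, $\ell=m_{d-1,0}$.

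**Step 2: The case $(d,f)=(2,4)$.** On the rectangle $2\le u\le3$, $0\le w\le1/20$, consider
$$\Phi=u(1-w^2)-2-2u^2w,\qquad\Psi=4w(u^4-1)-u(1-w^2)^2.$$
We have $\Phi\le0$ on $u=2$ and $\Phi>0$ on $u=3$. We also have $\Psi<0$ on $w=0$ and $\Psi>0$ on $w=1/20$. By the Poincaré–Miranda theorem [14], two continuous functions with these signs on opposite sides of a rectangle have a common zero $(u,w)$.

Put $a=(u^2-1)/(1+w)$ and $b=(u^2+1)/(1-w)$. Take $\theta=1$, $x=\frac12(-u^2,-1,1,u^2)^T$, and
$$g=\begin{pmatrix}0&a&-b&u\\-\frac{1+w}2&0&1&-\frac{1-w}2\\\frac{1-w}2&-1&0&\frac{1+w}2\\-u&b&-a&0\end{pmatrix}.$$
Then $g_{st}g_{ts}=-|x_s-x_t|$ for all $s\ne t$. The equation $\Phi=0$ says that $b-a=u$, so $g\mathbf 1=0$. Using $\Phi=0$ again, we find
$$(1-w^2)\,(u^3-a-b-1-u^2w)=\Psi/2=0.$$
Hence $gx=\kappa\mathbf 1$ with $\kappa=(1+u^2w)/2>0$. Therefore $\ell=\kappa\,m_{1,0}\ne0$. ∎

## Supplementary D: Proofs of Theorems 1 and 2

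### D.1 Proof of Theorem 1

**Step 1.** Part (a) follows from Lemma 1(a) and Proposition 1.

**Step 2.** For part (b), first let $K\notin\{2,3,6\}$. We have $\varphi(d)-\varphi(d-1)=K-d(3d-1)/2$. So $\varphi$ is maximized by the largest $d$ with $d(3d-1)/2<K$. Put $f=K-d(d+1)/2$ for this $d$.

- For $K=4,5$, we have $d=1$ and $f\ge3$.
- For $K=7$, we have $(d,f)=(2,4)$.
- For $8\le K\le12$, we have $d=2$ and $f\ge5$.
- For $K\ge13$, we have $d\ge3$ and $f\ge d^2-d+1\ge2d+1$.

In each case Proposition 2 applies, and it gives $z(M)=K(K-1)-\Delta(K)$.

**Step 3.** For $K=6$, Proposition 2 with $(d,f)=(1,5)$ gives $25=z^*(6)$ zeros. For $K=3$, apply Lemma 2 with $h=(\frac12,\frac12,0)^T$, $U_1=\mathbb R(e_2-e_3)$ and $U_2=U_3=\{0\}$. For $K=2$, apply it with $h=(\frac12,\frac12)^T$ and $U_1=U_2=\{0\}$. In these two cases only $E=0$ satisfies (2), and we obtain $5$ and $2$ zeros, respectively. ∎

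### D.2 Proof of Theorem 2

**Step 1.** By uniqueness, $I_K$ is a strict local maximizer of $\mathcal P(M,H)$. Partition $\{1,\dots,K\}$ into sets $A$ and $B$. A matrix $E$ supported on $A\times B$ has $E^2=0$. Moreover, $ME$ is supported on the columns in $B$, and $EH$ on the rows in $A$. Step 1 of Supplementary B therefore gives
$$|A|\,|B|\le\sum_{k\in B}z(Me_k)+\sum_{l\in A}z(e_l^TH).$$
Place each index in $B$ independently with probability $p\in(0,1)$. Taking expectations and dividing by $p(1-p)$ yields
$$K(K-1)\le\frac{z(M)}{1-p}+\frac{z(H)}p.$$
The infimum of the right side over $p$ is $\big(\sqrt{z(M)}+\sqrt{z(H)}\big)^2$.

**Step 2.** For the examples, take $M$ and $h$ from Proposition 2, and put $H=[\,h,\ W\,]$ with $W$ as in Supplementary A. This matrix has rank $K$ and exactly $r$ zeros. The feasible set of $\mathcal P(M,H)$ contains $I_K$ and is contained in that of $\mathcal P(M,h)$. Hence only permutation matrices solve $\mathcal P(M,H)$. ∎
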